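# THE CONSUMPTION BOUNDARY WITH DURABILITY AND HABIT FORMATION CAN FOLD ARBITRARILY OFTEN

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a richer investor consumes whenever a poorer one does in the model of Hindy, Huang, and Zhu (1993), where felicity depends on two exponentially weighted stocks of past consumption. We prove that this can fail for smooth, strictly increasing, strictly concave felicities. We assume a positive interest rate and one explicit inequality, which requires the two decay rates to be sufficiently far apart. On a fixed interval of wealth levels, and for a suitable felicity and suitable initial stocks, the optimal initial gulp of consumption then approximates any prescribed nonnegative continuous function of wealth, up to a small scale factor. Given two disjoint compact subsets of that interval, the investor can be made to consume on the first and abstain on the second. Thus a critical wealth need not exist, and concavity puts no bound on the number of folds of the free boundary.

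## 1 Introduction

Hindy, Huang, and Zhu (1993), henceforth HH&Z, study an investor whose felicity $u(y,z)$ depends on a standard of living $y$ and a stock of a durable good $z$. Both are built up by the same consumption, and they decay at rates $\lambda<\beta$. A free boundary in the space of $(W,y,z)$, where $W$ is wealth, separates consumption from abstinence. The companion paper, Hindy, Huang, and Zhu (1997), describes the computed boundary by the wealth required to start consuming, as a function of $(y,z)$.

This description presumes that an investor who consumes at some wealth would also consume at any greater wealth. We ask whether that follows from the model. More generally, we ask which functions of wealth can arise as the initial gulp, the lump consumed at time zero.

Earlier results suggest monotonicity. With a single stock, the optimal plan tracks a level that rises with wealth; see Hindy and Huang (1993), Bank and Riedel (2001), and Bank and Kauppila (2017). Muraviev (2011) obtains monotonicity in wealth for additive habits in several classes of discrete time markets. For a singular control problem with coupled dynamics, Federico, Ferrari, and Schuhmann (2020) obtain monotone boundaries under a sign condition on a cross derivative. Concavity by itself makes the boundary a graph in the direction of the control, which is the starting point of regularity results such as Chen and Qian (2026). It does not decide the dependence on wealth with the stocks held fixed, and we have not found this question treated for two stocks.

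We show that this dependence is essentially unrestricted on an interval of wealth levels, provided that the interest rate $r$ is positive and

$$(\beta-\lambda)(\beta-\lambda+r-\delta)>\tfrac12\theta^2(r+\beta).\tag{1}$$

Here $\delta$ is the discount rate and $\theta$ is the Sharpe ratio. For example, with $r=0.02$, $\delta=0.03$, $\theta=0.4$, and $\lambda=0.2$, condition (1) holds for every $\beta\ge0.4$. The gulps we construct are small, and the theorem prescribes their shape up to scale. The result is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio (1986), but it does not use heavy discounting. The market, the discount rate, and the decay rates are fixed in advance. For time-additive utility, the inverse problem was studied by He and Huang (1994).

The mechanism is as follows. Consider an investor who consumes steadily, and who would prefer a slightly different mix of the two stocks. A short pause in consumption corrects the mix, at a cost. A fall in the market will at some time force a spell of abstinence, and that spell corrects the mix anyway. A poorer investor expects the spell sooner. The poorer investor may therefore go on consuming while the richer one pauses.

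Section 2 states the problem and the theorem. Section 3 derives the reversal just described from an explicit one-stock solution. Section 4 constructs an auxiliary problem whose marginal value has a prescribed shape. It uses the classical link between singular control and optimal stopping (Karatzas and Shreve (1984)) and a bounded velocity problem of the kind studied by Beneš, Shepp, and Witsenhausen (1980). Section 5 realizes the auxiliary problem as a limit of HH&Z problems and proves the theorem.

## 2 Statement of the Control Problem

### 2.1 Financial Market and Admissible Controls

There is a bond with interest rate $r>0$, and a risky asset whose price is a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. Information is the augmented filtration of the driving Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$ and $\xi_t=\exp(-(r+\theta^2/2)t-\theta B_t)$.

A *plan* is an adapted, nondecreasing, right-continuous process $C$ with $C_{0-}=0$. The market is complete, so a plan can be financed from wealth $W$ exactly when

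$$\operatorname{cost}(C)\equiv E\int_{[0,\infty)}\xi_t\,dC_t\le W.$$

### 2.2 Objective Functional

Fix $\delta>0$ and $0<\lambda<\beta$. Starting from positive values $(y,z)$ at time $0-$, the stocks follow

$$dy_t=\lambda(dC_t-y_t\,dt),\qquad dz_t=\beta(dC_t-z_t\,dt).$$

The investor solves

$$J(W,y,z)=\sup_{\operatorname{cost}(C)\le W}E\int_0^\infty e^{-\delta t}u(y_t,z_t)\,dt.\tag{2}$$

We call $u$ *regular* if, on $[0,\infty)^2$, it is $C^\infty$, bounded, and strictly concave, with bounded and strictly positive first derivatives. After subtraction of $u(0,0)$, a regular felicity satisfies all the assumptions of HH&Z. They also require $E[C_t]$ to grow at most polynomially. We omit this requirement, which does not affect $J$ because $u$ is bounded and plans can be truncated.

For regular $u$, problem (2) has a unique optimal plan (Proposition 1). We write $\Delta C(W)$ for its gulp $C_0$. We say that the investor *abstains* if the plan consumes nothing before an almost surely positive stopping time.

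### 2.3 The Main Result

**Theorem 1.** *Assume (1). There is a nondegenerate compact interval $I\subset(0,\infty)$, depending only on $(r,\theta,\delta,\lambda,\beta)$, with the following property. For every continuous $g:I\to\mathbb R$ and every $\varepsilon>0$, there are a regular felicity, initial stocks within $\varepsilon$ of $(1,1)$, and a number $a>0$ such that*

$$\left|\Delta C(W)/a-g(W)^+\right|\le\varepsilon\qquad\text{for all }W\in I,$$

*and the investor abstains at every $W\in I$ with $g(W)\le-\varepsilon$.*

**Corollary 1.** *Assume (1), and let $I_+$ and $I_-$ be disjoint compact subsets of $I$. For some regular felicity and some initial stocks, the investor takes a strictly positive gulp at every $W\in I_+$ and abstains at every $W\in I_-$. In particular, the set of wealth levels at which a gulp is taken can have more than any given number of components.*

*Proof.* Take $g=1$ on $I_+$, $g=-1$ on $I_-$, and $\varepsilon=1/2$. ∎

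## 3 Analysis of the Value Function

Throughout, $c$ denotes a positive constant that may change from line to line. We use two elementary facts about concave functions; see Rockafellar (1970, §§23–25). A concave function that is touched from below by a differentiable function is differentiable at the point of contact. If concave functions converge on an open convex set to a differentiable function, their supergradients converge locally uniformly to its gradient.

### 3.1 The Dual Problem

Introduce coordinates $q=(x,v)$ by

$$y=1+\lambda(\beta x+v),\qquad z=1+\beta(\lambda x+v).$$

Then

$$dx_t=v_t\,dt,\qquad dv_t=dC_t-[1+(\lambda+\beta)v_t+\lambda\beta x_t]\,dt.\tag{3}$$

A gulp raises the velocity $v$ and leaves $x$ unchanged. Write $U(x,v)=u(y,z)$. The conditions $u_y>0$ and $u_z>0$ become $\lambda U_v<U_x<\beta U_v$.

Fubini's theorem gives $(r+\lambda)E\int_0^\infty\xi_ty_t\,dt=y+\lambda\operatorname{cost}(C)$, and likewise for $z$. Hence, with $\kappa=(r+\lambda)(r+\beta)$,

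$$\operatorname{cost}(C)=\kappa E\int_0^\infty\xi_tx_t\,dt+\frac1r-(r+\lambda+\beta)x-v.\tag{4}$$

For $p>0$, let $P_t=pe^{\delta t}\xi_t$. Its generator is $\mathcal L=\frac12\theta^2p^2\partial_p^2+(\delta-r)p\,\partial_p$. Define

$$V(p,q)=\sup_CE\int_0^\infty e^{-\delta t}[U(q_t)-\kappa P_tx_t]\,dt,\tag{5}$$

where $C$ ranges over plans of finite cost. By (4), the supremum of utility minus $p\operatorname{cost}(C)$ is

$$\bar V(p,q)=V(p,q)+p\,[(r+\lambda+\beta)x+v-1/r].\tag{6}$$

The next proposition collects the first order conditions of Bank and Riedel (2001) in these coordinates.

**Proposition 1.** *Let $u$ be regular.*

*(i) Problems (2) and (5) have unique optimal plans. The optimal plan for wealth $W>0$ has cost $W$ and solves (5) for some $p>0$. If $\mathcal W(p)$ is the cost of the solution of (5), then $-\mathcal W(p)$ is a subgradient of the convex function $\bar V(\cdot,q)$.*

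*(ii) $V$ is concave and differentiable in $q$. The functions $V$, $\Lambda\equiv-V_x$, and $\Psi\equiv-V_v$ are continuous in $(p,q)$, and $\Psi\ge0$.*

*(iii) Along the solution of (5), the processes $\Lambda_t=\Lambda(P_t,q_t)$ and $\Psi_t=\Psi(P_t,q_t)$ are continuous and start from $\Lambda(p,q)$ and $\Psi(p,q)$. Moreover $\int\Psi_t\,dC_t=0$, and*

$$e^{-(\delta+\lambda+\beta)t}\Psi_t+\int_0^te^{-(\delta+\lambda+\beta)s}[\Lambda_s-U_v(q_s)]\,ds\quad\text{is a martingale.}\tag{7}$$

*Proof.* Maximizing sequences have bounded cost. By the version of Komlós' theorem for increasing processes (Kabanov (1999)), suitable convex combinations converge to a plan, almost surely and weakly on bounded time intervals. Bounded convergence for the utility and Fatou's lemma for the cost give existence. Strict concavity gives uniqueness. Since $J$ is concave and strictly increasing in $W$, any supergradient $p$ at $W$ has the property stated in (i). The last claim of (i) is immediate from the definition of $\bar V$.

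Along the optimal plan, define the continuous processes

$$Y_t=\lambda E_t\int_t^\infty e^{-(\delta+\lambda)(s-t)}u_y\,ds,\qquad Z_t=\beta E_t\int_t^\infty e^{-(\delta+\beta)(s-t)}u_z\,ds.$$

Varying $q$ with the plan held fixed gives a differentiable function that touches $\bar V$ from below. Thus $\lambda\bar V_y=Y_0$ and $\beta\bar V_z=Z_0$. The function $\bar V$ is convex in $p$ and uniformly Lipschitz in $q$, so it is jointly continuous. By concavity, so is its gradient in $q$.

The continuation of an optimal plan is optimal. Hence

$$\Psi_t=P_t-Y_t-Z_t,\qquad\Lambda_t=(r+\lambda+\beta)P_t-\beta Y_t-\lambda Z_t.$$

Adding a small lump to the plan shows that $\Psi\ge0$. Replacing $C$ by $C-\epsilon(C\wedge n)$ shows that $\int\Psi\,dC=0$. Finally, the drifts of $P$, $Y$, and $Z$ are $(\delta-r)P$, $(\delta+\lambda)Y-\lambda u_y$, and $(\delta+\beta)Z-\beta u_z$. These give (7). ∎

### 3.2 A One-Stock Benchmark

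For $k\ge0$, let $m(k)>1$ and $m_-(k)<0$ be the roots of

$$\tfrac12\theta^2m(m-1)+(\delta-r)m=\delta+k.\tag{8}$$

Put

$$p_0=\frac{m_-(\lambda)}{(m_-(\lambda)-1)(\delta+\lambda)},\qquad\ell_0=(r+\lambda)p_0=1-\frac1{m(\lambda)}\in(0,1).$$

The last identity follows by factoring the quadratic (8) and evaluating it at $0$ and $1$. Let $\tau_0$ be the first time that $P$ reaches $p_0$. Terms discounted to $\tau_0$ are zero when $\tau_0=\infty$. For $p\le p_0$ we have $E[e^{-(\delta+k)\tau_0}]=(p/p_0)^{m(k)}$.

Our benchmark felicity is

$$U_0(x,v)=\min\{\beta x+v,0\}=\min\{y-1,0\}/\lambda.$$

Let $V^0$ be its value in (5), and let $A=V^0(p_0,0,0)$.

**Lemma 1.** *We have $A>0$ and $V^0(p_0,x,v)\le A-\ell_0x$. Suppose that a continuous function $\hat U$ satisfies*

$$U_0-c(1+x^+)\mathbf 1_{\{x\ge-c\}}\le\hat U\le U_0,\tag{9}$$

*and let $V^\eta$ be the value (5) for $U^\eta(q)=\eta\hat U(q/\eta)$. Then, uniformly for $(x,v)$ in bounded sets,*

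$$V^\eta(p_0,\eta x,\eta v)\ge A-\eta\ell_0x-o(\eta)\qquad\text{as }\eta\downarrow0.$$

*Proof.* Define

$$Y^0(p)=\begin{cases}p,&p\le p_0,\\ \dfrac1{\delta+\lambda}+\dfrac{p_0}{m_-(\lambda)}\Big(\dfrac p{p_0}\Big)^{m_-(\lambda)},&p>p_0.\end{cases}$$

This function is bounded, concave, and $C^1$, and $Y^0(p)<p$ for $p>p_0$. The function $\pi=(\delta+\lambda-\mathcal L)Y^0$ equals $(r+\lambda)p\in(0,1)$ below $p_0$ and equals $1$ above $p_0$. By Itô's formula, $Y^0(p)=E\int_0^\infty e^{-(\delta+\lambda)t}\pi(P_t)\,dt$.

Start $P$ at $p_0$ and the state at the origin. Let $C^0$ be the plan that restores $y$ to $1$ whenever $P\le p_0$ and consumes nothing otherwise. Denote its state by $x^0,y^0$. Then $\pi(P_t)/\lambda$ is a supergradient of $\min\{y-1,0\}/\lambda$ at $y_t^0$.

Apply the supergradient inequality to any plan $C$, from any initial $y$, and use Fubini's theorem. Its utility minus $p_0\operatorname{cost}(C)$ exceeds that of $C^0$ by at most

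$$p_0(y-1)/\lambda-E\int e^{-\delta t}[P_t-Y^0(P_t)]\,dC_t.$$

Thus $C^0$ is optimal from the origin, and (6) gives $V^0(p_0,x,v)\le A-\ell_0x$. The plan $C_t=t$ stays at the origin and earns zero in (5). It consumes when $P>p_0$, so it is strictly suboptimal. Hence $A>0$.

From the state $(\eta x,\eta v)$, use the plan with $y_t=\max\{ye^{-\lambda t},y_t^0\}$. The difference $y_t-y_t^0$ is $O(\eta)$, and it vanishes unless $y_t^0<(1+c\eta)e^{-\lambda t}$. For each $t>0$ we have $y_t^0>e^{-\lambda t}$ almost surely. Express the cost in terms of $y_t$, as before (4). Dominated convergence and (6) then show that this plan earns $A-\eta\ell_0x+o(\eta)$ under $U_0$.

Finally, $\dot x_t=-\beta x_t+(y_t-1)/\lambda$ gives $x_t\le x_t^0+c\eta$. For each $t>0$ we have $x_t^0<0$ almost surely. By (9) and dominated convergence, replacing $U_0$ by $U^\eta$ loses only $o(\eta)$. ∎

### 3.3 The Reversal

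Lemma 1 says that a small displacement in $x$ is valued at the rate $-\ell_0$ when $P$ reaches $p_0$. Suppose that the displacement decays at a rate $k\in[\lambda,\beta)$ until then. Its marginal cost at $p\le p_0$ is

$$\Lambda^k(p)=E\Big[\int_0^{\tau_0}e^{-(\delta+k)t}\kappa P_t\,dt+e^{-(\delta+k)\tau_0}\ell_0\Big]=\frac{\ell_0}{r+k}\Big[(r+\beta)\frac p{p_0}-(\beta-k)\Big(\frac p{p_0}\Big)^{m(k)}\Big].\tag{10}$$

This function is strictly concave, with $\Lambda^k(0)=0$ and $\Lambda^k(p_0)=\ell_0$. It is *decreasing* at $p_0$ exactly when $m(k)>(r+\beta)/(\beta-k)$. Substitution in (8) shows that this is equivalent to

$$(\beta-k)(\beta-k+r-\delta)>\tfrac12\theta^2(r+\beta).\tag{11}$$

For $k=\lambda$, this is (1). We now fix the constants used in the rest of the paper.

**Lemma 2.** *Assume (1). There are $k\in(\lambda,\beta)$, $p_1\in(0,p_0)$, $\ell_0<\ell_1<\ell_2<1$, and $f_1<f_2$ with the following properties. Let $\tau$ be the exit time of $P$ from $O=(p_1,p_0)$, and put*

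$$R_f(p)=E\Big[\int_0^\tau e^{-\delta t}(\kappa P_t-f)\,dt+e^{-\delta\tau}\ell_0\Big].$$

*(a) $0<\Lambda^k<\ell_2$ on $(0,p_0]$, $\Lambda^k<\ell_0$ on $(0,p_1)$, and $\Lambda^k(p_1)=\ell_0$.*

*(b) $k\ell_2<f_1<f_2<\beta\ell_0$ and $\delta\ell_2+f_2<\kappa p_1$.*

*(c) $\ell_0<R_f<\ell_2$ on $O$ for all $f\in[f_1,f_2]$, and $\max R_{f_2}<\ell_1<\max R_{f_1}$.*

*Proof.* By (1), there is $k^*\in(\lambda,\beta)$ at which (11) is an equality, and (11) holds on $[\lambda,k^*)$. The equality implies $k^*<r+\beta-\delta$. Choose $f_1<f_2$ strictly between $k^*\ell_0$ and $\min\{\beta,r+\beta-\delta\}\ell_0$. Since $\kappa p_0=(r+\beta)\ell_0$, we can choose $\ell_2\in(\ell_0,1)$ with $k^*\ell_2<f_1$ and $\delta\ell_2+f_2<\kappa p_0$.

For $k\in(\lambda,k^*)$, the set $\{\Lambda^k>\ell_0\}$ is an interval $(p_1,p_0)$ with $p_1>0$. As $k\uparrow k^*$, strict concavity gives $p_1\to p_0$ and $\max\Lambda^k\to\ell_0$. So (a) and (b) hold for $k$ near $k^*$. Also

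$$R_f-\ell_0=E\int_0^\tau e^{-\delta t}(\kappa P_t-\delta\ell_0-f)\,dt.$$

This is positive on $O$, strictly decreasing in $f$, and uniformly small when $O$ is short. Fix $k$ near $k^*$, and then choose $\ell_1$ between the two maxima. ∎

## 4 An Auxiliary Control Problem

### 4.1 A Family of Stopping Problems

Put $\gamma(p,f)=\kappa p-\delta\ell_1-f$. By Lemma 2(b), $\gamma>0$ on $\bar O\times[f_1,f_2]$. Define

$$N_f(p)=\ell_1+\inf_\rho E\Big[\int_0^{\rho\wedge\tau}e^{-\delta t}\gamma(P_t,f)\,dt-(\ell_1-\ell_0)e^{-\delta\tau}\mathbf 1_{\{\rho\ge\tau\}}\Big],$$

where $\rho$ ranges over stopping times. Then $N_f\le\min\{\ell_1,R_f\}$, and $N_f$ is nonincreasing and Lipschitz in $f$.

We use the standard facts for stopping a nondegenerate diffusion on an interval with smooth data; see Peskir and Shiryaev (2006). The function $N_f$ is continuous on $\bar O$ and equals $\ell_0$ at the endpoints. The first entry into $S_f=\{N_f=\ell_1\}$ is optimal. Off $S_f$ we have $(\delta-\mathcal L)(N_f-\ell_1)=\gamma(\cdot,f)$, and $N_f'=0$ at boundary points of $S_f$.

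**Lemma 3.** *There are a nonempty open interval $O'\subset O$ and a smooth function $\varphi:O'\to(f_1,f_2)$ with $\varphi'<0$ such that, for $p\in O'$ and $f\in[f_1,f_2]$,*

$$N_f(p)=\ell_1\quad\text{if and only if}\quad f\le\varphi(p).$$

*Proof.* For $f$ in some interval $[f_1,f']$, with $f_1<f'<f_2$, we have $\max R_f>\ell_1$. Then $S_f$ is nonempty, since otherwise $N_f=R_f$. Let $s(f)=\max S_f<p_0$.

Solve the differential equation on $[s(f),p_0]$, with the value and slope prescribed at $s(f)$. Variation of constants gives

$$\int_{s(f)}^{p_0}\Gamma(p)\gamma(p,f)\,dp=\ell_1-\ell_0,\qquad\Gamma(p)=\frac{2[(p_0/p)^{m(0)}-(p_0/p)^{m_-(0)}]}{\theta^2(m(0)-m_-(0))\,p}>0.$$

Hence $s$ is smooth and $s'<0$. Let $O'=(s(f'),s(f_1))$ and $\varphi=s^{-1}$. The sets $S_f$ decrease as $f$ increases, and $p$ is the largest point of $S_{\varphi(p)}$. This proves the claim. ∎

### 4.2 Construction of the Reward

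Fix a nondegenerate interval $\Pi=[p_a,p_b]\subset O'$, once and for all. Let $j\in C^1(\Pi)$ be the shape that we wish to produce. For $\alpha>0$, solve the linear equation

$$\gamma(p,\varphi(p))\,d'(p)+\kappa\,d(p)=-\alpha j'(p),\qquad d(p_b)=1.\tag{12}$$

For $\alpha=0$ the solution has $d'<0$ on $\Pi$. The same therefore holds for a small $\alpha>0$, which we fix.

Put $X(p)=-1-d(p)$, which is strictly increasing, and put $\underline x=X(p_a)-1$. Choose a continuous function $f$ on $(-\infty,0]$ that is strictly decreasing on $[\underline x,0]$ and satisfies

$$f=f_2\ \text{on }(-\infty,\underline x],\qquad f(X(p))=\varphi(p)\ \text{for }p\in\Pi,\qquad f(0)=f_1.$$

Define

$$M(p)=\int_{X(p)}^{-1}\gamma(p,f(x))\,dx>0.$$

By (12), $M'=\kappa d+\gamma(p,\varphi(p))d'=-\alpha j'$. Thus, for a constant $M_0$,

$$M=M_0-\alpha j\quad\text{on }\Pi.\tag{13}$$

Let $F(x)=\int_0^xf$ for $x\le0$. For a parameter $K\ge1$, define

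$$\chi(\ell)=K(\ell-\ell_1)^++\tfrac12[(\ell-\ell_1)^+]^2,\qquad T(\omega)=\min_{\ell_0\le\ell\le\ell_2}[\ell\omega+\chi(\ell)],$$

$$G(x,v)=\min_{\ell_0\le\ell\le\ell_2}[F(x\wedge0)+k\ell x^++\ell v+\chi(\ell)]=F(x\wedge0)+T(v+kx^+).\tag{14}$$

The function $T$ is concave. Its slope is $\ell_0$ on $(0,\infty)$ and $\ell_1$ on $(-K,0)$. On the interval $Q=(-K-(\ell_2-\ell_1),-K)$ we have $T'(\omega)=\ell_1-K-\omega$. Further to the left, the slope is $\ell_2$.

By Lemma 2(b), each bracket in (14) is concave and Lipschitz in $(x,v)$, and strictly increasing in $y$ and $z$. So is $G$. Since $f_2x\le F(x)\le f_1x$ for $x\le0$, we also have

$$T(kx+v)-f_2x^-\le G(x,v)\le T(kx+v),\tag{15}$$

$$G(x,v)\ge U_0(x,v)+(\beta\ell_0-f_2)x^--\beta x^+.\tag{16}$$

For (16), use $\chi\ge0$ and $\ell(\beta x+v)\ge U_0(x,v)$.

The auxiliary problem is

$$w(p,x)=\sup_vE\Big[\int_0^\tau e^{-\delta t}[G(x_t,v_t)-\kappa P_tx_t]\,dt-e^{-\delta\tau}\ell_0x_\tau\Big],\qquad x_t=x+\int_0^tv_s\,ds.\tag{17}$$

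The supremum is over progressively measurable $v$ with $E\int_0^\tau e^{-\delta t}|v_t|\,dt<\infty$. The velocity is now chosen freely.

### 4.3 The Marginal Value

**Proposition 2.** *For $p\in O$ and $\underline x\le x<0$, problem (17) has an optimal control with $-K-1\le v_t\le0$ and $x_t\ge\underline x$. The function $w$ is concave in $x$, and differentiable in $x$ at these points. The quantity $D_K(p)=-w_x(p,-1)-\ell_1$ satisfies $D_K<\ell_2-\ell_1$, and*

$$KD_K\to M\quad\text{uniformly on }\Pi\text{ as }K\to\infty.$$

*Proof.* **(i) The optimal control.** First restrict $v$ to $[-K-1,0]$. A maximizer exists by concavity and weak compactness in $L^2$. Along it, define the continuous process

$$H_t=E_t\Big[\int_t^\tau e^{-\delta(s-t)}[\kappa P_s-f(x_s)]\,ds+e^{-\delta(\tau-t)}\ell_0\Big].$$

It lies between $R_{f_2}(P_t)$ and $R_{f_1}(P_t)$, and hence in $(\ell_0,\ell_2)$ for $t<\tau$. The first order condition says that $v_t$ maximizes $T(v)-H_tv$ over $[-K-1,0]$, for almost every $t$. Therefore

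$$v_t=0\ \text{ if }H_t<\ell_1,\qquad v_t\in[-K,0]\ \text{ if }H_t=\ell_1,\qquad v_t=-K-(H_t-\ell_1)\ \text{ if }H_t>\ell_1.\tag{18}$$

In each case $v_t$ is also an unrestricted maximizer. So $(f(x_t),H_t)$ is a supergradient of $G$ at $(x_t,v_t)$. The supergradient inequality and Fubini's theorem show that the control is optimal in (17). Varying $x$ with the control held fixed gives $w_x(p,x)=-H_0$.

If $x_t$ reaches $\underline x$, then $H=R_{f_2}(P)<\ell_1$ from that time on, and the motion stops. Thus $x_t\ge\underline x$.

**(ii) Comparison with the stopping problems.** For stopping times $s\le s'\le\tau$,

$$H_s-\ell_1=E_s\Big[\int_s^{s'}e^{-\delta(t-s)}\gamma(P_t,f(x_t))\,dt+e^{-\delta(s'-s)}(H_{s'}-\ell_1)\Big].\tag{19}$$

While $H>\ell_1$, the speed is at least $K$. Hence $H$ returns to $\ell_1$ within time $|\underline x|/K$, and (19) gives $H\le\ell_1+c/K$. We claim that

$$N_{f(x_s)}(P_s)\le H_s\le N_{f(x_s)}(P_s)+c/K.\tag{20}$$

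For the lower bound, let $s'=\inf\{t>s:x_t<x_s\}\wedge\tau$. On $\{s'<\tau\}$, continuity and (18) give $H_{s'}\ge\ell_1$. Now apply (19).

For the upper bound, let $s'$ be the optimal time in the stopping problem with parameter $f(x_s)$, truncated at $\tau$. Apply (19), using $f(x_t)\ge f(x_s)$ and $H_{s'}\le\ell_1+c/K$.

**(iii) The limit.** Start at $x=-1$ and $p\in\Pi$, and fix $\epsilon\in(0,1)$. Put

$$t_1=\frac{d(p)-\epsilon}{K+1},\qquad t_2=\frac{d(p)+\epsilon}K.$$

Let $\mathcal E$ be the event that $|P_t-p|\le K^{-1/4}$ for all $t\le t_2$. By the eighth moment estimate, its complement has probability $O(K^{-2})$. For large $K$ we have $t_2<\tau$ on $\mathcal E$. All estimates below are uniform in $p\in\Pi$.

We always have $x_t\ge-1-(K+1)t$. So $f(x_{t_1})\le f(X(p)+\epsilon)<\varphi(p)$. For large $K$, Lemma 3 and (20) give $H_{t_1}\ge\ell_1$ on $\mathcal E$. Taking $s=0$ and $s'=t_1\wedge\tau$ in (19), we obtain

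$$KD_K(p)\ge\int_{X(p)+\epsilon}^{-1}\gamma(p,f(x))\,dx-o(1).$$

Next let $s'=\inf\{t:H_t\le\ell_1\}\wedge t_2$. Up to $s'$ we have $x_t\le-1-Kt$. If $s'=t_2$, then $f(x_{t_2})\ge f(X(p)-\epsilon)>\varphi(p)$. In that case Lemma 3, the continuity of $N$, and (20) give $H_{t_2}<\ell_1$ on $\mathcal E$ for large $K$. Thus $H_{s'}\le\ell_1$ on $\mathcal E$ in every case. Since $\gamma>0$, (19) yields

$$KD_K(p)\le\int_{X(p)-\epsilon}^{-1}\gamma(p,f(x))\,dx+o(1).$$

Let $K\to\infty$ and then $\epsilon\downarrow0$. ∎

## 5 Convergence to the Auxiliary Problem

In sections 5.1 and 5.2, $K$ is fixed, and large enough that $D_K>0$ on $\Pi$.

### 5.1 Convergence of the Value Function

**Proposition 3.** *There are numbers $\eta_n\downarrow0$, regular felicities $U_n$ with values $V_n$ in (5), and functions $c_n(p)\to A(p/p_0)^{m(0)}$ such that*

$$V_n(p,\eta_nx,v)=c_n(p)+\eta_n[w(p,x)+o(1)]\tag{21}$$

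*uniformly for $p\in O$, $x\in[-\frac32,-\frac12]$, and $v\in[-\sqrt{\eta_n},0]$. Moreover, $(\partial_vU_n)(\eta_nx,\eta_nv)\to T'(v)$ uniformly on compact subsets of $(-\infty,0)\times Q$.*

*Proof.* For large $L$, put

$$\hat U(x,v)=\min\{\beta x+v,\ 0,\ G(x,v)-L\},\qquad U^\eta(q)=\eta\hat U(q/\eta).$$

By (16), $\hat U$ satisfies (9), with a constant depending on $L$. On any given compact set, $\hat U=G-L$ for large $L$.

Let $T_L=\min\{0,T-L\}$. For $0<\ell<\ell_2$, let $h_L(\ell)=\max_\omega[T_L(\omega)-\ell\omega]$. A maximizer is

$$\omega_L(\ell)=\begin{cases}L/\ell_0,&\ell<\ell_0,\\0,&\ell_0\le\ell\le\ell_1,\\-K-(\ell-\ell_1),&\ell>\ell_1.\end{cases}$$

Define

$$c_{L,\eta}(p)=A(p/p_0)^{m(0)}+\eta E\Big[\int_\tau^{\tau_0}e^{-\delta t}h_L(\Lambda^k(P_t))\,dt-L\int_0^\tau e^{-\delta t}dt\Big].$$

**(i) The upper bound.** Take any plan of finite cost from $(\eta x,v)$, and write its state as $\eta(\hat x_t,\hat v_t)$. We bound its payoff on three time intervals.

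- After $\tau_0$, Lemma 1 and $U^\eta\le U_0$ bound the conditional payoff by $A-\eta\ell_0\hat x_{\tau_0}$.
- Before $\tau$, we use $\hat U\le G-L$.
- Between $\tau$ and $\tau_0$, we use (15) in the form

$$\hat U(\hat x_t,\hat v_t)\le T_L(k\hat x_t+\hat v_t)\le h_L(\Lambda^k(P_t))+\Lambda^k(P_t)(k\hat x_t+\hat v_t).\tag{22}$$

For $t\ge\tau$ we have $\hat x_t=e^{-k(t-\tau)}\hat x_\tau+\int_\tau^te^{-k(t-s)}(k\hat x_s+\hat v_s)\,ds$. Also $\Lambda^k(P_\tau)=\ell_0$. So (10), the Markov property, and Fubini's theorem give

$$E\int_\tau^{\tau_0}e^{-\delta t}[\Lambda^k(P_t)(k\hat x_t+\hat v_t)-\kappa P_t\hat x_t]\,dt=\ell_0E[e^{-\delta\tau_0}\hat x_{\tau_0}-e^{-\delta\tau}\hat x_\tau].\tag{23}$$

The integrals converge absolutely, because $\Lambda^k(p)\le cp$ and the plan has finite cost. Adding the three contributions gives

$$V^\eta(p,\eta x,v)\le c_{L,\eta}(p)+\eta w(p,x).\tag{24}$$

**(ii) A nearly optimal velocity.** Let $\hat v$ be the optimal control of Proposition 2 until $\tau$. Between $\tau$ and $\tau_0$, let $\hat v_t=\omega_L(\Lambda^k(P_t))-k\hat x_t$. Then $\hat x$ and $\hat v$ are bounded by a constant depending on $L$, and $\hat x$ has a lower bound independent of $L$.

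For large $L$ we have $\hat U=G-L$ along this path before $\tau$. After $\tau$, the second inequality in (22) is an equality. Also

$$\beta\hat x_t+\hat v_t\ge\omega_L-c\ge T_L(\omega_L),$$

since either $\omega_L=L/\ell_0$, or $\omega_L$ is bounded and $T_L(\omega_L)\le-L$. By (15), the gap in the first inequality of (22) is therefore at most $f_2\hat x_t^-$.

If $P_\tau=p_0$, then $\tau=\tau_0$ and nothing is lost. If $P_\tau=p_1$, then $P$ immediately spends a positive amount of time below $p_1$, where $\omega_L=L/\ell_0$. Hence $\hat x_t\to\infty$ as $L\to\infty$, for every $t\in(\tau,\tau_0)$. By dominated convergence, the expected discounted gap is bounded by a number $e_L\to0$. By the Markov property at $\tau$, this bound can be taken independent of $(p,x)$.

**(iii) Implementation by a plan.** Extend $(\hat x,\hat v)$ to negative times by the constant $(x,0)$. With $\nu=\eta^{-1/2}$, put

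$$(x_t^\nu,v_t^\nu)=\int_0^\infty\nu e^{-\nu s}(\hat x_{t-s},\hat v_{t-s})\,ds.$$

Then $\dot x^\nu=v^\nu$, $v_0^\nu=0$, $|\dot v^\nu|\le c\nu$, and $|x^\nu-\hat x|\le c/\nu$. Here and in the rest of this step, $c$ depends on $L$.

Since $v\le0$, an initial gulp takes the state to $(\eta x,0)$. By (3), the path $\eta(x^\nu,v^\nu)$ is then produced by consuming at the rate $1+O(\sqrt\eta)$, which is positive for small $\eta$.

By Jensen's inequality, $\hat U(x_t^\nu,v_t^\nu)$ is at least the corresponding exponential average of $\hat U(\hat x,\hat v)$. Averaging a bounded function in this way changes its discounted integral over $[0,\tau_0]$ by at most $c/\nu$. After $\tau_0$, use the plan of Lemma 1. Together with (23), this gives

$$V^\eta(p,\eta x,v)\ge c_{L,\eta}(p)+\eta[w(p,x)-e_L-o(1)]\qquad\text{as }\eta\downarrow0,\tag{25}$$

uniformly in $(p,x,v)$ for each fixed $L$.

**(iv) Smoothing.** Take $L_n\to\infty$. Then take $\eta_n\downarrow0$ so fast that the error in (25) tends to zero and the second term of $c_{L_n,\eta_n}$ tends to zero. Let $U_n$ be the convolution of $U^{\eta_n}$, on $\mathbb R^2$, with a centered Gaussian density of standard deviation $\eta_n^2$ in each coordinate.

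The Lipschitz constant of $\hat U$ does not depend on $L$. So the convolution changes the felicity and the value by $O(\eta_n^2)$, and (24) and (25) give (21). Also $U_n(\eta_n\,\cdot)/\eta_n+L_n\to G$ locally uniformly. By concavity, this gives the claim about $\partial_vU_n$.

It remains to check that $U_n$ is regular. The function $\hat U$ is concave, Lipschitz, bounded above, and nondecreasing in $y$ and $z$. It is strictly increasing in both on the open set where it equals $G-L$. Since the Gaussian has full support, $U_n$ has strictly positive derivatives in $y$ and $z$.

If $U_n$ were affine on a segment, then $\hat U$ would be affine on every parallel line. Being bounded above, it would be constant on those lines. This is impossible, because its gradient takes both the value $(\beta,1)$ and values with $G_x<\beta G_v$, and these are linearly independent. So $U_n$ is strictly concave. ∎

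### 5.2 Convergence of the Gulps

A change in the gulp affects the value only at an order smaller than $\eta_n$. We therefore need the first order conditions to locate it. For $p\in\Pi$, put

$$b(p)=-K-D_K(p)\in Q,\qquad\text{so that}\qquad T'(b(p))=-w_x(p,-1).$$

**Proposition 4.** *Fix $v_*\in\mathbb R$ and a sufficiently small $\epsilon>0$. For all large $n$ and all $p\in\Pi$, the solution of (5) for $U_n$, from the state $\eta_n(-1,v_*)$, satisfies*

$$\left|C_0/\eta_n-(b(p)-v_*)^+\right|\le\epsilon.$$

*If $v_*\ge b(p)+\epsilon$, the investor abstains.*

*Proof.* We drop the index $n$ from $\eta$, $U$, $V$, $\Lambda$, and $\Psi$. By (21), $w(p,x)-w(p,-1)$ is jointly continuous. By concavity, so is $w_x$. Difference quotients in (21) then give

$$\Lambda(p,\eta x,v)\to-w_x(p,x),\tag{26}$$

uniformly for $p$ in compact subsets of $O$, $x$ near $-1$, and $v\in[-\sqrt\eta,0]$. In particular $b$ is continuous, and we take $\epsilon$ so small that $b\pm\epsilon$ lies in $Q$ on $\Pi$.

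Let $\zeta_n\to0$ bound the error term $o(1)$ in (21). Concavity in $v$ gives, for $-\sqrt\eta\le v<0$,

$$\Psi(p,\eta x,v)\le\frac{V(p,\eta x,v)-V(p,\eta x,0)}{|v|}\le\frac{2\zeta_n\eta}{|v|}.\tag{27}$$

Put $q^\pm=\eta(-1,b(p)\pm\epsilon)$. We show that $\Psi(p,q^+)>0$ and $\Psi(p,q^-)=0$ for large $n$.

**(i) $\Psi(p,q^+)>0$.** Suppose that $\Psi(p,q^+)=0$, and follow the optimal plan from $q^+$. Take expectations in (7), use $\Psi_t\ge0$, divide by $t$, and let $t\downarrow0$. This gives $U_v(q_0)\ge\Lambda(p,q^+)$, where $q_0$ is the state after the initial gulp. By concavity, $U_v(q^+)\ge U_v(q_0)$. But Proposition 3 and (26) give $U_v(q^+)-\Lambda(p,q^+)\to-\epsilon$, uniformly in $p$. This is a contradiction.

**(ii) $\Psi(p,q^-)=0$.** Suppose that $\Psi(p,q^-)>0$, and follow the optimal plan from $q^-$. Fix a small $h>0$. Let $\rho>0$ be the first time at which $\Psi_t=0$, or $|P_t-p|=h$, or $t=h\sqrt\eta$.

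There is no consumption before $\rho$. For large $n$ and $t<\rho$, (3) therefore gives

$$-1-2h^2\le x_t/\eta\le-1,\qquad-\sqrt\eta\le v_t\le\eta(b(p)-\epsilon)-t/2.$$

By concavity, $U_v(q_t)\ge U_v(x_t,\eta(b(p)-\epsilon))=-w_x(p,-1)+\epsilon+o(1)$. By (26), we can choose $h$, independently of $n$ and $p$, so that $U_v(q_t)-\Lambda_t\ge\epsilon/2$ for $t<\rho$ and all large $n$. Optional stopping in (7) yields

$$\Psi(p,q^-)\le E[\Psi_\rho]-\frac\epsilon4E[\rho].$$

By continuity, $\Psi_\rho=\Psi(P_\rho,q_{\rho-})$, and $|v_{\rho-}|\ge\eta+\rho/2$. Applying (27) in each of the three cases that define $\rho$, we obtain

$$\Psi_\rho\le\frac{\zeta_n}{h^2}\,[4\rho+2(P_\rho-p)^2].$$

Since $E[(P_\rho-p)^2]\le cE[\rho]$, it follows that

$$\Psi(p,q^-)\le(c\zeta_n/h^2-\epsilon/4)E[\rho].$$

The right-hand side is negative for large $n$, which is a contradiction.

**(iii) Conclusion.** The function $\Psi$ is nonnegative and nondecreasing in $v$. A strictly positive gulp ends at a zero of $\Psi$, and hence, by (i), at a velocity below $\eta(b(p)+\epsilon)$.

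If $v_*<b(p)-\epsilon$, then (ii) shows that $V$ takes the same value at the initial state as at $q^-$. A gulp to $q^-$, followed by the optimal plan from there, is then optimal. By uniqueness, the optimal gulp reaches at least $q^-$. These two bounds prove the first claim.

If $v_*\ge b(p)+\epsilon$, then $\Psi_0>0$. There is then no consumption until the continuous process $\Psi_t$ first vanishes. ∎

### 5.3 Proof of Theorem 1

Define

$$\mathcal W_0(p)=\frac1r-\frac{A\,m(0)}{p_0}\Big(\frac p{p_0}\Big)^{m(0)-1}.$$

This function is strictly decreasing, because $A>0$ and $m(0)>1$.

Consider any sequence from Proposition 3, with initial states $\eta_n(-1,v_*)$ and $v_*\le0$. By (6) and (21),

$$\bar V_n(p,\eta_n(-1,v_*))\to A(p/p_0)^{m(0)}-p/r\qquad\text{on }O.$$

By Proposition 1(i), the costs $\mathcal W_n(p)$ converge to $\mathcal W_0(p)$, uniformly on $\Pi$. In particular $\mathcal W_0\ge0$ on $\Pi$. Let $I$ be a nondegenerate compact interval in the interior of $\mathcal W_0(\Pi)$. It depends only on the parameters.

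Given $g$ and $\varepsilon$, extend $g$ continuously to $\mathbb R$. Choose $j\in C^1(\Pi)$ with $|j-g\circ\mathcal W_0|\le\varepsilon/4$, and carry out the construction of section 4.2. By Proposition 2 and (13), we can fix $K$ so large that $D_K>0$ on $\Pi$, that $v_*\equiv-K-M_0/K$ is negative, and that

$$\Big|\frac K\alpha\,(b(p)-v_*)-j(p)\Big|=\frac{|M(p)-KD_K(p)|}\alpha\le\frac\varepsilon4\qquad\text{on }\Pi.$$

Apply Propositions 3 and 4 with $\epsilon\le\alpha\varepsilon/(4K)$. Take the felicity $U_n$, the initial state $\eta_n(-1,v_*)$, and $a=\alpha\eta_n/K$. For large $n$, the initial stocks are within $\varepsilon$ of $(1,1)$.

Let $W\in I$, and let $p$ be its multiplier from Proposition 1(i), so that $\mathcal W_n(p)=W$. The function $\mathcal W_n$ is nonincreasing, and $\mathcal W_n(p_a)>W>\mathcal W_n(p_b)$ for large $n$. Hence $p\in\Pi$. Uniform convergence gives $|g(\mathcal W_0(p))-g(W)|\le\varepsilon/4$ for large $n$, uniformly in $W\in I$. Therefore

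$$\Big|\frac K\alpha\,(b(p)-v_*)-g(W)\Big|\le\frac{3\varepsilon}4.$$

Proposition 4 now gives $|\Delta C(W)/a-g(W)^+|\le\varepsilon$. If $g(W)\le-\varepsilon$, then $v_*\ge b(p)+\epsilon$, and the investor abstains. ∎

## 6 Concluding Remarks

Under (1), smoothness, monotonicity, and strict concavity of the felicity do not imply that the consumption region lies above a critical wealth. They place no restriction on the finite patterns of consumption and abstinence over $I$. Rescaling wealth and both stocks by a factor $s>0$ gives the same conclusion near $(s,s)$, on the interval $sI$.

This matters for computation. A method that searches for one critical wealth at each $(y,z)$ needs assumptions on the felicity beyond those of HH&Z. Their Markov chain scheme compares consumption with abstinence at each interior node, and so does not rely on such a search.

Our felicities are not homogeneous, and they have high curvature near the initial state. The scale $a$ is small and depends on $g$ and $\varepsilon$. We make no claim about the particular examples computed by Hindy, Huang, and Zhu (1997). Condition (1) is exactly the condition for the marginal cost (10) to decrease at $p_0$ for some $k\in[\lambda,\beta)$. We do not know whether it is necessary for the boundary to fold, or whether folds can occur for additively separable felicities.

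## 7 References

1. P. Bank and H. Kauppila, Convex Duality for Stochastic Singular Control Problems, *Annals of Applied Probability* **27**, 2017, pp. 485–516.

2. P. Bank and F. Riedel, Optimal Consumption Choice with Intertemporal Substitution, *Annals of Applied Probability* **11**, 2001, pp. 750–788.

3. V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen, Some Solvable Stochastic Control Problems, *Stochastics* **4**, 1980, pp. 39–83.

4. M. Boldrin and L. Montrucchio, On the Indeterminacy of Capital Accumulation Paths, *Journal of Economic Theory* **40**, 1986, pp. 26–39.

5. X. Chen and S. Qian, Regularity of Concave Singular Control Value Functions, arXiv:2609.23028, 2026.

6. S. Federico, G. Ferrari, and P. Schuhmann, A Singular Stochastic Control Problem with Interconnected Dynamics, *SIAM Journal on Control and Optimization* **58**, 2020, pp. 2821–2853.

7. H. He and C. Huang, Consumption–Portfolio Policies: An Inverse Optimal Problem, *Journal of Economic Theory* **62**, 1994, pp. 257–293.

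8. A. Hindy and C. Huang, Optimal Consumption and Portfolio Rules with Durability and Local Substitution, *Econometrica* **61**, 1993, pp. 85–121.

9. A. Hindy, C. Huang, and H. Zhu, Numerical Analysis of a Free-Boundary Singular Control Problem in Financial Economics, Working Paper 3615-93-EFA, Massachusetts Institute of Technology, 1993.

10. A. Hindy, C. Huang, and H. Zhu, Optimal Consumption and Portfolio Rules with Durability and Habit Formation, *Journal of Economic Dynamics and Control* **21**, 1997, pp. 525–550.

11. Y. Kabanov, Hedging and Liquidation under Transaction Costs in Currency Markets, *Finance and Stochastics* **3**, 1999, pp. 237–248.

12. I. Karatzas and S. E. Shreve, Connections between Optimal Stopping and Singular Stochastic Control I: Monotone Follower Problems, *SIAM Journal on Control and Optimization* **22**, 1984, pp. 856–877.

13. R. Muraviev, Additive Habit Formation: Consumption in Incomplete Markets with Random Endowments, arXiv:1106.2980, 2011.

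14. G. Peskir and A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*, Birkhäuser, Basel, 2006.

15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
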